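# A Short Proof of the Compressive Ingham Inequalities and the Stability of MUSIC

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short, self-contained proof of Liao's compressive discrete Ingham inequalities. The setting is a uniform linear array of $N+1$ sensors, $N>10$, and $s$ frequencies whose separation exceeds an explicit threshold of $1+\mathcal O(1/N)$ Rayleigh lengths. If $n>8s\tau^{-2}\log(4s/\epsilon)$ sensors are kept uniformly at random, then with probability at least $1-\epsilon$ the normalized squared singular values of the sensing matrix obey explicit Ingham-type bounds up to an error $\tau$, for any positive $\tau$ smaller than the lower Ingham constant. The proof rests on two computations: an exact formula for a sine-weighted geometric sum, and the inequality $f''\le f'$ for the trace exponential along a rank-one projection. It quotes no Ingham, large sieve or matrix concentration inequality, and it retains all of the original constants. For signal matrices of full row rank, Liao's stability estimate for the noise-space correlation function of MUSIC follows.**

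***Index Terms*—MUSIC, discrete Ingham inequalities, random sensing, Vandermonde matrices, sampling without replacement**

## I. Introduction

Joint frequency estimation asks for the frequencies common to several snapshots recorded by a sensor array. Let $\mathcal S=\{\omega_1,\dots,\omega_s\}$ consist of distinct points of the torus $\mathbb T=\mathbb R/\mathbb Z$, and let
$$q=\min_{j\ne l}\,\min_{m\in\mathbb Z}|\omega_j-\omega_l+m|$$
be their gap, with $q=\infty$ if $s=1$. A Uniform Linear Array (ULA) with sensors $0,\dots,N$ responds to the frequency $\omega$ with the vector $\phi(\omega)=(e^{-2\pi ik\omega})_{k=0}^N$. Its sensing matrix is $\Phi=[\phi(\omega_1)\ \dots\ \phi(\omega_s)]$, and its Rayleigh length is $1/N$.

In compressive sensing only a subset $\mathcal N\subset\{0,\dots,N\}$ of $n$ sensors is read. Write $\Phi^{\mathcal N}$ and $\phi^{\mathcal N}(\omega)$ for the restrictions to these rows. With a signal $Z\in\mathbb C^{s\times M}$ and noise $E\in\mathbb C^{n\times M}$, the data from $M$ snapshots are
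$$Y^E=Y+E,\qquad Y=\Phi^{\mathcal N}Z. \tag{1}$$

Liao [10] showed that, under a gap condition, $\Phi^{\mathcal N}$ is well conditioned with high probability once $n$ is of order $s\log s$. From this she deduced a stability estimate for the MUltiple SIgnal Classification (MUSIC) algorithm [18]. Her proof combines four outside results:

1. the discrete Ingham inequalities of Liao and Fannjiang [11];
2. the matrix Bernstein inequality [19], which is derived from Lieb's concavity theorem;
3. a transfer from Bernoulli sampling to uniform sampling [3];
4. a perturbation bound from [11].

The contribution of this paper is a proof of both of Liao's results that quotes none of these. We keep her plan of bounding the full array first and sampling afterwards, and reduce each step to a short calculation. The closest earlier arguments are those of Ingham [8], whose sine weight we use, and of Ahlswede and Winter [1], whose iteration of the trace exponential we use. Our only tools are Gershgorin's theorem, the inequalities of Jensen and Markov, the derivative of the matrix exponential, and basic properties of the Singular Value Decomposition (SVD).

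Section II recalls MUSIC, Section III states the theorems, Section IV compares the proof with earlier ones, and Section V concludes. The singular value bounds are proved in the Appendix. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\sigma_1\ge\sigma_2\ge\cdots$ are singular values (padded with zeros), and $X^*$ and $X^\dagger$ are the adjoint and pseudoinverse. For Hermitian matrices, $X\preceq X'$ means that $X'-X$ is positive semidefinite.

## II. MUSIC Algorithm

Suppose that $Y$ has rank $s$. Let the columns of $U_1$ and $U_1^E$ be $s$ leading left singular vectors of $Y$ and $Y^E$, respectively. The projections onto the signal and noise spaces are
$$\mathcal P_1=U_1U_1^*,\quad \mathcal P_2=I-\mathcal P_1,\qquad \mathcal P_1^E=U_1^EU_1^{E*},\quad \mathcal P_2^E=I-\mathcal P_1^E.$$
The noiseless and noisy noise-space correlation functions are
$$\mathcal R(\omega)=\frac{\|\mathcal P_2\phi^{\mathcal N}(\omega)\|}{\|\phi^{\mathcal N}(\omega)\|},\qquad \mathcal R^E(\omega)=\frac{\|\mathcal P_2^E\phi^{\mathcal N}(\omega)\|}{\|\phi^{\mathcal N}(\omega)\|}.$$
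The function $\mathcal R$ vanishes on $\mathcal S$, and MUSIC returns the locations of the $s$ lowest local minima of $\mathcal R^E$. As in [10], stability means a uniform bound on $|\mathcal R^E-\mathcal R|$.

## III. Stability with Compressive Measurements

The effect of noise is controlled by a single singular value. The following estimate is of Wedin's type [20]; see [9] for the use of such estimates with MUSIC.

**Lemma 1.** *If $Y$ has rank $s$, then $|\mathcal R^E(\omega)-\mathcal R(\omega)|\le 2\|E\|/\sigma_s(Y)$ for all $\omega\in\mathbb T$.*

*Proof:* Since $Y^E$ is within $\|E\|$ of a matrix of rank $s$, we have $\|\mathcal P_2^EY^E\|=\sigma_{s+1}(Y^E)\le\|E\|$. Hence $\|\mathcal P_2^EY\|\le2\|E\|$. As $\mathcal P_1=YY^\dagger$,
$$\delta:=\|\mathcal P_2^E\mathcal P_1\|\le 2\|E\|/\sigma_s(Y).$$
By Pythagoras, $\delta^2=1-\sigma_s^2(U_1^{E*}U_1)$. This is symmetric in $U_1$ and $U_1^E$, so $\|\mathcal P_2\mathcal P_1^E\|=\delta$ as well. For a unit vector $v$, the splitting $v=\mathcal P_1v+\mathcal P_2v$ gives $\|\mathcal P_2^Ev\|\le\delta+\|\mathcal P_2v\|$. The splitting $v=\mathcal P_1^Ev+\mathcal P_2^Ev$ gives $\|\mathcal P_2v\|\le\delta+\|\mathcal P_2^Ev\|$. ∎

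It remains to estimate the singular values of $\Phi^{\mathcal N}$. This is the main theorem of [10], and our proof of it is in the Appendix.

**Theorem 1** (Liao [10, Theorem 2]). *Let $N>10$ and*
$$q>\frac1N\sqrt{\frac2\pi}\left(\frac2\pi-\frac4N\right)^{-1/2}. \tag{2}$$
*Put*
$$A=\frac2\pi-\frac{2}{\pi N^2q^2}-\frac4N,$$
$$B=\begin{cases}\dfrac{4\sqrt2}{\pi}+\dfrac{\sqrt2}{\pi N^2q^2}+\dfrac{3\sqrt2}{N},& N\text{ even},\\[2ex] \left(1+\dfrac1N\right)\left(\dfrac{4\sqrt2}{\pi}+\dfrac{\sqrt2}{\pi(N+1)^2q^2}+\dfrac{3\sqrt2}{N+1}\right),& N\text{ odd}.\end{cases}$$
*Let $0<\tau<A$ and $0<\epsilon<1$. Let $\mathcal N$ be a uniformly random $n$-element subset of $\{0,\dots,N\}$, where $n>\frac{8s}{\tau^2}\log\frac{4s}{\epsilon}$. Then, with probability at least $1-\epsilon$,*
$$A-\tau\le\frac1n\sigma_s^2(\Phi^{\mathcal N})\le\frac1n\sigma_1^2(\Phi^{\mathcal N})\le B+\tau. \tag{3}$$

Together with Lemma 1, this yields the stability of MUSIC.

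**Theorem 2.** *Assume the hypotheses of Theorem 1, and let $\operatorname{rank}Z=s$. Write*
$$\eta=\frac{\|E\|}{\sqrt n},\qquad \gamma_-=\sigma_s(Z)\sqrt{A-\tau},\qquad \gamma_+=\sigma_1(Z)\sqrt{B+\tau}.$$
*With probability at least $1-\epsilon$, for all $E$ and all $\omega\in\mathbb T$,*
$$|\mathcal R^E(\omega)-\mathcal R(\omega)|\le\frac{2\eta}{\gamma_-}. \tag{4}$$
*In particular, whenever $\eta<\gamma_-$, the bound of [10, Theorem 3] holds:*
$$|\mathcal R^E(\omega)-\mathcal R(\omega)|\le\frac{4\gamma_++2\eta}{(\gamma_--\eta)^2}\,\eta. \tag{5}$$

*Proof:* On the event (3), $\sigma_s(Y)\ge\sigma_s(\Phi^{\mathcal N})\,\sigma_s(Z)\ge\sqrt n\,\gamma_->0$, so Lemma 1 gives (4). Since $\gamma_+\ge\gamma_-$, the right side of (5) is at least $4\eta/\gamma_-$ when $\eta<\gamma_-$. ∎

**Remark 1.** The Appendix proves slightly more than Theorem 1. For any $N\ge1$, $q\ge1/(N+1)$ and $0<\tau\le1$, the bounds (3) hold with the constants $\alpha,\beta$ of Lemma 3 in place of $A,B$, except with probability at most $2se^{-n\tau^2/(8s)}$. The frequencies need not lie on a grid.

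## IV. Comparison with Earlier Proofs

*The full array.* The sine weight, the use of diagonal dominance, and the doubling of the interval for the upper bound belong to Ingham's method [8]. The discrete versions in [16] and [11] estimate the sampled weight by comparison with the continuous one, and [11] distinguishes even from odd $N$.

Lemma 2 below makes no such comparison. Each off-diagonal entry is a factor of modulus at most $1/2$ times an integral of $\csc^2$, so a whole row is bounded by one integral. Bounding a sum over separated points by convexity and disjoint intervals is a familiar device from work on Hilbert's inequality [15].

The other standard route is the large sieve [2], [14], [15], which gives $\sigma_s^2(\Phi)\ge N+1-1/q$. It needs Selberg's extremal functions or the Montgomery–Vaughan inequality. It is sharper for wide gaps, but it does not recover the constant $A$ near the Rayleigh length. For $q=1.25/N$ and $N\to\infty$, it gives the normalized lower bound $0.2$, whereas $A\to0.229\ldots$.

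*Random sampling.* The moment bound (10) below is the usual matrix Chernoff estimate. It is normally derived from Lieb's theorem [19] or from the Golden–Thompson inequality [1], [5], [17]. Exchangeable pairs give another route to matrix concentration [13].

Here only rank-one projections are added, and this case of Golden–Thompson follows by differentiating twice (Lemma 4). The bound on the second derivative is an instance of the standard bound for the Duhamel two-point function [4]. No centering or variance computation is needed, and one calculation covers both ends of the spectrum.

The passage to sampling without replacement is Hoeffding's [7], and was applied to matrices in [6]. We include its short proof by a coupling, in the manner of [12].

## V. Conclusions

We have proved Liao's compressive discrete Ingham inequalities from first principles, with the original gap condition, constants and sample size. For signals of full row rank they give the stability estimate (4), which implies the original one and does not involve the largest singular value of the signal.

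## Appendix

Section A bounds the spectrum for the full array, and Section B shows that random sampling preserves the bounds up to $\tau$. Let $K=N+1$ and
$$\mathbf r_k=[e^{-2\pi ik\omega_1}\ \dots\ e^{-2\pi ik\omega_s}]\quad(k\in\mathbb Z),\qquad G=\frac1K\Phi^*\Phi=\frac1K\sum_{k=0}^N\mathbf r_k^*\mathbf r_k.$$

### A. The full array

**Lemma 2.** *Let $L\ge2$ and $m$ be integers with $Lq\ge1$. Every eigenvalue of*
$$W=\sum_{k=0}^{L-1}\sin\Big(\frac{\pi k}{L}\Big)\,\mathbf r_{k-m}^*\mathbf r_{k-m}$$
*lies within $\dfrac{2}{\pi Lq^2}$ of $\cot\dfrac{\pi}{2L}$.*

*Proof:* Put $a=\pi/(2L)$ and $b=\pi q/2$, so that $a\le b$. The $(j,l)$ entry of $W$ is $e^{-2imx}w(x)$ at $x=\pi(\omega_j-\omega_l)$, where
$$w(x)=\sum_{k=0}^{L-1}\sin(2ak)\,e^{2ikx}.$$
Apply the geometric sum $\sum_{k=0}^{L-1}e^{2iky}=\frac12(1-e^{2iLy})(1+i\cot y)$ at $y=x\pm a$. In both cases $e^{2iLy}=-e^{2iLx}$, so for $x\pm a\notin\pi\mathbb Z$,
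$$w(x)=\tfrac14\,(1+e^{2iLx})\,\big(\cot(x+a)-\cot(x-a)\big). \tag{6}$$
In particular, every diagonal entry of $W$ equals $w(0)=\cot a$. This settles the case $s=1$.

For $s\ge2$, fix a row $j$. For $l\ne j$, let $x_l\in(0,\pi)$ be congruent to $\pi(\omega_j-\omega_l)$ modulo $\pi$. These points are at distance at least $2b$ from each other and from $0$ and $\pi$. Thus the intervals $(x_l-b,x_l+b)$ are disjoint subsets of $(b,\pi-b)$.

The function $\csc^2$ is convex on $(0,\pi)$, so its mean over an interval with a fixed center increases with the length. By (6),
$$|W_{jl}|\le\frac12\int_{x_l-a}^{x_l+a}\csc^2y\,dy\le\frac{a}{2b}\int_{x_l-b}^{x_l+b}\csc^2y\,dy.$$
Summing over $l$ gives
$$\sum_{l\ne j}|W_{jl}|\le\frac a{2b}\int_b^{\pi-b}\csc^2y\,dy=\frac ab\cot b\le\frac a{b^2}=\frac2{\pi Lq^2}.$$
Gershgorin's theorem completes the proof. ∎

**Lemma 3.** *If $N\ge1$ and $Kq\ge1$, then $\alpha I\preceq G\preceq\beta I$, where*
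$$\alpha=\frac2\pi-\frac2{\pi K^2q^2}-\frac{\pi}{4K^2},\qquad \beta=\frac{4\sqrt2}\pi+\frac{\sqrt2}{\pi K^2q^2}<3.$$

*Proof:* Take $L=K$ and $m=0$ in Lemma 2. All weights are at most $1$, so $KG\succeq W$. The lower bound follows from $\cot a\ge(\cos a)/a\ge1/a-a/2$ at $a=\pi/(2K)$.

Next take $L=2K$ and $m=\lceil K/2\rceil$. All weights are nonnegative. The rows $\mathbf r_0,\dots,\mathbf r_N$ occur at indices $k\in[L/4,3L/4]$, where the weight is at least $1/\sqrt2$. Hence $KG\preceq\sqrt2\,W$, and the upper bound follows from $\cot a\le1/a$ at $a=\pi/(4K)$. Finally, $\beta\le5\sqrt2/\pi<3$. ∎

### B. Random sampling

**Lemma 4.** *Let $H$ be Hermitian and let $Q=uu^*$ with $\|u\|=1$. For every real $t$,*
$$\operatorname{tr}e^{H+tQ}\le\operatorname{tr}e^H+(e^t-1)\operatorname{tr}(Qe^H). \tag{7}$$

*Proof:* Write $X=H+tQ$ and $f(t)=\operatorname{tr}e^X$. The formula $\frac{d}{dt}e^X=\int_0^1e^{\rho X}Qe^{(1-\rho)X}d\rho$ gives
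$$f'(t)=u^*e^Xu,\qquad f''(t)=\int_0^1\big(u^*e^{\rho X}u\big)\big(u^*e^{(1-\rho)X}u\big)\,d\rho.$$
Jensen's inequality in an eigenbasis of $X$ shows that $u^*e^{\rho X}u\le(u^*e^Xu)^\rho$ for $0\le\rho\le1$. Therefore $f''\le f'$, and $e^{-t}f'(t)$ is nonincreasing.

It follows that $f'(t)-e^tf'(0)$ is nonnegative for $t<0$ and nonpositive for $t>0$. So $f(t)-e^tf'(0)$ is largest at $t=0$, which is (7). ∎

**Lemma 5.** *Suppose $\alpha I\preceq G\preceq\beta I$ with $\beta\le3$, and let $0<\tau\le1$. Let $\mathcal N$ be a uniformly random $n$-element subset of $\{0,\dots,N\}$, with $n\ge1$. With probability at least $1-2se^{-n\tau^2/(8s)}$, all eigenvalues of $\frac1n(\Phi^{\mathcal N})^*\Phi^{\mathcal N}$ lie in $[\alpha-\tau,\beta+\tau]$.*

*Proof:* Each $Q_k=\mathbf r_k^*\mathbf r_k/s$ is a rank-one orthogonal projection. Set
$$S=\sum_{k\in\mathcal N}Q_k=\frac1s(\Phi^{\mathcal N})^*\Phi^{\mathcal N}.$$
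Let $(t,\mu)$ be either $(\tau/4,\beta)$ or $(-\tau/4,\alpha)$. In both cases $(e^t-1)G\preceq(e^t-1)\mu I$.

If $k$ is uniform on $\{0,\dots,N\}$, then $\mathbb EQ_k=G/s$. By Lemma 4, every fixed Hermitian $H$ satisfies
$$\mathbb E\operatorname{tr}e^{H+tQ_k}\le\Big(1+\frac{(e^t-1)\mu}{s}\Big)\operatorname{tr}e^H\le e^{(e^t-1)\mu/s}\operatorname{tr}e^H. \tag{8}$$
Draw $k_1,\dots,k_n$ independently and uniformly, and let $S'=\sum_{i=1}^nQ_{k_i}$. Applying (8) to one draw at a time yields
$$\mathbb E\operatorname{tr}e^{tS'}\le s\,e^{n(e^t-1)\mu/s}. \tag{9}$$

Now generate $\mathcal N$ as a uniformly random $n$-element superset of $\{k_1,\dots,k_n\}$. The joint law of $(k_1,\dots,k_n,\mathcal N)$ is invariant under permutations of $\{0,\dots,N\}$. Hence $\mathcal N$ is uniform and, given $\mathcal N$, each $k_i$ is uniform on $\mathcal N$. Thus $\mathbb E[S'\mid\mathcal N]=S$.

The function $X\mapsto e^{\lambda_{\max}(tX)}$ is convex and is at most $\operatorname{tr}e^{tX}$. Jensen's inequality and (9) give
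$$\mathbb E\,e^{\lambda_{\max}(tS)}\le s\,e^{n(e^t-1)\mu/s}. \tag{10}$$

Since $|t|=\tau/4\le1/4$, we have $0\le e^t-1-t\le\frac12e^{1/4}t^2\le\tau^2/24$. By Markov's inequality and $\mu\le3$,
$$\mathbb P\Big(\lambda_{\max}(tS)\ge\frac ns\Big(t\mu+\frac{\tau^2}4\Big)\Big)\le s\exp\Big(\frac ns\Big[(e^t-1-t)\mu-\frac{\tau^2}4\Big]\Big)\le s\,e^{-n\tau^2/(8s)}.$$
For $t=\tau/4$ the event on the left is $\lambda_{\max}(\frac snS)\ge\beta+\tau$. For $t=-\tau/4$ it is $\lambda_{\min}(\frac snS)\le\alpha-\tau$. Adding the two probabilities proves the lemma. ∎

*Proof of Theorem 1:* Condition (2) implies $q>1/N$, so Lemma 3 applies. Comparing the formulas term by term shows that $A\le\alpha$, and that $\beta\le B$ for either parity of $N$. Also $\tau<A<1$. By Lemma 5, the bounds (3) fail with probability at most $2se^{-n\tau^2/(8s)}$, which is less than $\epsilon/2$ when $n>\frac{8s}{\tau^2}\log\frac{4s}\epsilon$. ∎
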